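# Window shape and the worst-case rate of the $L_1$-norm kernel estimator of conditional median under negative association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_i,Y_i\}$ be a strictly stationary, jointly negatively associated process in $\mathbf R^d\times\mathbf R$, with bounded pair densities and a marginal law of smoothness $s\in\{1,2\}$. No rate of covariance decay is assumed. For every bounded, nonnegative, centred kernel of compact support, we find the exact order of the worst-case error of the $L_1$-norm kernel estimator of the conditional median at a point. This order depends on the shape of the kernel. For $d\ge2$ and the best bandwidth, a cubical window gives the rate $n^{-s/(2s+2d)}$, which no such kernel improves. The Euclidean ball gives only $n^{-s/(4s+2d)}$, the square root of the rate for independent data. Every centred convex window has one of these two rates. A ball with a uniformly randomized radius gives the intermediate rate $n^{-s/(3s+2d)}$.

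*AMS subject classification:* primary 62G08; secondary 60E15, 62G20

*Keywords:* Negative association; Conditional median; $L_1$-norm kernel; Arzelà variation; Convex windows

## 1. Introduction

Let $\{X_i,Y_i\}_{i\ge1}$ be a stationary sequence in $\mathbf R^d\times\mathbf R$, and let $F(y|x)$ be the conditional distribution function of $Y_1$ given $X_1=x$. We estimate the conditional median at the origin, $\theta=\inf\{y:F(y|0)\ge\frac12\}$. For a kernel $K\ge0$ and a bandwidth $h$, put

$$
\Psi(y)=\frac1{nh^d}\sum_{i=1}^nK(X_i/h)\,\sigma_y(Y_i),\qquad \sigma_y(v)=I(v\le y)-\tfrac12 . \tag{1.1}
$$

The $L_1$-norm kernel estimator is $\theta_n=\theta_n(K,h)=\inf\{y:\Psi(y)\ge0\}$, with $\theta_n=0$ if all weights vanish. It minimizes $\sum_iK(X_i/h)|Y_i-z|$ over $z$. When $K$ is the indicator of the Euclidean unit ball, it is the median of the responses whose covariates lie within distance $h$ of the origin.

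For mixing data, Truong and Stone [14] obtained rates for this local median, and Zhou and Liang [15] proved asymptotic normality. Lin and Li [6] treated positive and negative association under weighted summability conditions on the covariances. Conditions of the same type appear in Roussas [13] and Masry [8]. In these results, as for independent data, the choice of kernel affects only constants.

**Definition** (Joag-Dev and Proschan [4]). Call a Borel function *increasing* if it is nondecreasing in each coordinate. A family of real random variables is *negatively associated* (NA) if $\operatorname{Cov}(G,H)\le0$ whenever $G$ and $H$ are square integrable increasing functions of disjoint finite subfamilies.

A stationary NA sequence with finite variance automatically has summable covariances (Newman [9]). It is therefore natural to ask what negative association alone guarantees for $\theta_n$. Lin and Li have to smooth the indicator of the ball before they can use association. Is the ball merely inconvenient for the proof, or is it a worse window than others?

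We show that it is worse, by a power of $n$. Negative association controls increasing functions and their differences. An increasing path crosses the boundary of a coordinate box at most twice, but for $d\ge2$ it can cross a sphere arbitrarily often. An NA process can exploit this by moving mass back and forth across the sphere in a way that increasing functions barely detect.

Upper bounds under NA that split a function of bounded variation into monotone parts are familiar from wavelet estimation; see Liu and Xu [7] and Kou and Chesneau [5]. Our upper bound starts from the same idea. We know of no earlier result showing that the shape of a kernel changes the rate under NA, or giving matching bounds for each kernel. Our lower bounds use the duality of interpolation theory [1] and Gaussian interpolation in the manner of Pitt [10]. They also use a stability property of NA laws, in the spirit of the work of Root and Kon [12] on the interior of that class.

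Section 2 states the results, Section 3 contains the lemmas, and Section 4 proves the theorems. The positive constants $c,C$ may depend on $d,s,M,K$ below, and $\asymp$ means that two quantities bound each other up to such constants.

## 2. Assumptions and main results

Let $J=[-1,1]^d$. Fix $s\in\{1,2\}$ and $M\ge M_0(d)$, where $M_0(d)$ is a sufficiently large constant. Let $\mathcal P$ be the class of strictly stationary processes satisfying A1–A3.

**A1.** On $J$, $X_1$ has a density $f$ with $M^{-1}\le f\le M$. The functions $f$ and $F(y|\cdot)$, $y\in\mathbf R$, have continuous partial derivatives up to order $s$ on $J$, bounded by $M$. On $[\theta-M^{-1},\theta+M^{-1}]$, the function $F(\cdot|0)$ has a derivative with values in $[M^{-1},M]$.

**A2.** For every $j\ge1$, $(X_1,X_{1+j})$ has a density bounded by $M$.

**A3.** The real random variables $X_{ik},Y_i$ $(i\ge1,\ k\le d)$ are NA.

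All kernels and bandwidths are assumed to satisfy the next two conditions.

**A4.** $K$ is bounded, Borel, nonnegative and zero outside $J$, with $\int K=1$ and $\int uK(u)\,du=0$.

**A5.** $h_n\to0$ and $nh_n^d\to\infty$.

We study the worst-case error

$$
R_n(K,h)=\sup_{\mathcal P}E\{|\theta_n(K,h)-\theta|\wedge1\}.
$$

Let $\mathcal M$ be the set of increasing functions $\mathbf R^d\to[0,1]$. Define

$$
V(\phi)=\inf\{b_1+b_2:\ \phi=b_1\phi_1-b_2\phi_2\text{ on }J,\ b_1,b_2\ge0,\ \phi_1,\phi_2\in\mathcal M\},
$$

with $\inf\emptyset=\infty$. Finiteness of $V$ corresponds to bounded variation in the sense of Arzelà [2]. Put

$$
\omega_K(t)=\inf_\phi\big\{\|K-\phi\|_{L^1(J)}+tV(\phi)\big\},\qquad \tau_n=\frac1{\sqrt n\,h_n^d}. \tag{2.1}
$$

**Theorem 1.** *Under A4 and A5, for all large $n$,*

$$
R_n(K,h_n)\asymp h_n^s+\omega_K(\tau_n). \tag{2.2}
$$

A set $\Omega$ is *order-convex* if $u,w\in\Omega$ and $u\le v\le w$ coordinatewise imply $v\in\Omega$.

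**Theorem 2.** *Let $K$ satisfy A4, and let $0<t\le1$.*

(i) *We have $\omega_K(t)\ge2^{-d}t$, and $\omega_K(t)\to0$ as $t\to0$. If $K$ agrees a.e. on $J$ with a function $\phi$ having $V(\phi)<\infty$, then $\omega_K(t)\asymp t$. Otherwise $\omega_K(t)/t\to\infty$ as $t\to0$.*

(ii) *Let $K=I_\Omega/|\Omega|$, where $\Omega\subset J$ is a convex body with centroid $0$. Then $\omega_K(t)\asymp t$ if $\Omega$ is order-convex, and $\omega_K(t)\asymp\sqrt t$ otherwise.*

(iii) *Let $d\ge2$, and let $K$ be proportional to $(1-\|u\|^2)_+^\lambda$ with $\lambda>0$. Then $\omega_K(t)\asymp t^{\min\{1,(1+\lambda)/2\}}$.*

The least favourable process in Theorem 1 is tailored to the bandwidth, so one might hope to escape it by randomizing the radius. This helps only in part.

**Theorem 3.** *Let $d\ge2$, let $K$ be the normalized indicator of the Euclidean unit ball, and let $\varrho$ be uniform on $[\frac12,1]$ and independent of the data. Under A5, for all large $n$,*

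$$
\sup_{\mathcal P}E\{|\theta_n(K,\varrho h_n)-\theta|\wedge1\}\asymp h_n^s+\min\{1,\tau_n^{2/3}\}.
$$

**Corollary 1.** *Under A4 and A5, $R_n(K,h_n)\ge cn^{-s/(2s+2d)}$ for all large $n$. Some bandwidth sequence attains this order if and only if $K$ agrees a.e. on $J$ with a function of finite $V$. For $d\ge2$, the best orders over bandwidths are as follows.*

| Kernel | Best worst-case rate | $d=s=2$ |
|---|---|---|
| Cube, or any centred order-convex convex body | $n^{-s/(2s+2d)}$ | $n^{-1/4}$ |
| Ball with the random radius of Theorem 3 | $n^{-s/(3s+2d)}$ | $n^{-1/5}$ |
| Ball, or any centred convex body that is not order-convex | $n^{-s/(4s+2d)}$ | $n^{-1/6}$ |

For independent data, each of these windows has the usual rate $n^{-s/(2s+d)}$.

**Example 1.** Let $d\ge2$. Since $-e_1\le e_2-e_1\le e_2$, the unit ball of $\ell^q$ is order-convex only for $q=\infty$. The loss is not caused by discontinuity. The indicator of the cube attains the best rate among kernels, while the continuous kernel $(1-\|u\|^2)_+^{1/2}$ does not. In the family of Theorem 2(iii), the Epanechnikov kernel ($\lambda=1$) is exactly the borderline case.

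Up to an arbitrarily slowly vanishing factor, the stochastic term in (2.2) is also reached by a single process, along a subsequence.

**Theorem 4.** *Assume A4 and A5, and let $\gamma_n>0$ tend to $0$. There is a process in $\mathcal P$ for which*

$$
\limsup_{n\to\infty}P\{|\theta_n(K,h_n)-\theta|>c\,\omega_K(\gamma_n\tau_n)\}>0 .
$$

*If $\liminf nh_n^{2d}=0$, there is a process in $\mathcal P$ for which $\theta_n(K,h_n)$ is not consistent.*

**Remark 1.** By Theorems 1 and 2(i), $nh_n^{2d}\to\infty$ is necessary and sufficient for uniform consistency over $\mathcal P$. For $d\ge2$, the condition $nh_n^{d+2}\to0$ in [6, Theorem 1] implies $nh_n^{2d}\to0$. Thus, if the covariance conditions are deleted from the NA version of that theorem [6, Remark 2], even consistency can fail, for every bandwidth sequence it allows.

**Remark 2.** The upper bounds do not use A2. From A3 they use only that increasing functions of two different observations have nonpositive covariance. The lower bounds hold under full coordinatewise NA. The results therefore hold for every notion of negative dependence between these two.

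## 3. Some useful lemmas

An increasing function on a box extends to $\mathbf R^d$ by composition with the nearest-point projection onto the box. Adding a suitable affine increasing function to a Lipschitz function shows that

$$
V(\phi)\le C\big(\|\phi\|_\infty+\operatorname{Lip}\phi\big). \tag{3.1}
$$

Call $U$ an *upper set* if $I_U$ is increasing. We have $I_J=I_{U_1}-I_{U_2}$ for the upper sets $U_1=[-1,\infty)^d$ and $U_2=U_1\setminus J$. For integrable $a$, define

$$
\Delta(a)=\sup_{\phi\in\mathcal M}\Big|\int a\phi\Big|=\sup_{U\text{ upper}}\Big|\int_Ua\Big| .
$$

The two suprema agree because $\phi=\int_0^1I(\phi>z)\,dz$. The quantity $\Delta$ is translation invariant, and $\Delta(a(\cdot/h))=h^d\Delta(a)$.

**Lemma 1.** *For $t>0$, $\omega_K(t)$ is the maximum of $\int Ka$ over Borel functions $a$ that vanish outside $J$ and satisfy $|a|\le1$ and $\Delta(a)\le t$.*

**Proof.** For such $a$ and any $\phi$, we have $\int Ka\le\|K-\phi\|_{L^1(J)}+tV(\phi)$.

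Conversely, $\psi\mapsto\omega_\psi(t)$ is a seminorm on $L^1(J)$ dominated by the $L^1$ norm. By the Hahn–Banach theorem there is $a$ with $|a|\le1$, $\int Ka=\omega_K(t)$ and $|\int a\psi|\le\omega_\psi(t)$ for all $\psi$. Since $\omega_\phi(t)\le t$ for $\phi\in\mathcal M$, we get $\Delta(a)\le t$. □

Taking $a$ constant on $J$ gives

$$
\min\{1,2^{-d}t\}\le\omega_K(t)\le1 . \tag{3.2}
$$

The next two lemmas yield the upper bounds. Write $\tau=n^{-1/2}h^{-d}$. For $\phi$ vanishing outside $J$, put

$$
\nu_y(\phi)=\frac1{nh^d}\sum_{i=1}^n\big\{\phi(X_i/h)\sigma_y(Y_i)-E[\phi(X_i/h)\sigma_y(Y_i)]\big\}.
$$

**Lemma 2.** *Under A3, $E\nu_y(\phi)^2\le\frac94\tau^2V(\phi)^2$.*

**Proof.** If $\phi=b_1\phi_1-b_2\phi_2$ on $J$, then

$$
\phi(u)\sigma_y(v)=(b_1\phi_1-b_2\phi_2)(u)\,(I_{U_1}-I_{U_2})(u)\,\big(\tfrac12-I(v>y)\big).
$$

This is a linear combination of increasing $[0,1]$-valued functions of $(u,v)$, and the absolute values of the coefficients sum to $3(b_1+b_2)$. By A3, the sum of any such function over the sample has variance at most $n/4$. Apply Minkowski's inequality. □

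**Lemma 3.** *Assume A1. Suppose that, for all $y$,*

$$
\big|\Psi(y)-f(0)\{F(y|0)-\tfrac12\}\big|\le A+|\zeta(y)|,
$$

*where $A$ does not depend on $y$, $EA\le\delta$ and $E\zeta(y)^2\le\delta^2$. Then $E\{|\theta_n-\theta|\wedge1\}\le C\delta$.*

**Proof.** Let $0<t\le1/M$. If $A$ and $|\zeta(\theta\pm t)|$ are all less than $t/(2M^2)$, then $\Psi(\theta-t)<0<\Psi(\theta+t)$, so $|\theta_n-\theta|\le t$. Hence

$$
P(|\theta_n-\theta|>t)\le P(2M^2A\ge t)+\min\{1,C\delta^2/t^2\}.
$$

Integrate over $(0,1/M]$ and use $z\wedge1\le M(z\wedge M^{-1})$. □

The following lemma contains the geometry. A double layer of width $\eta$ has mass of order $\eta$, but increasing functions detect only $O(\eta^2)$ of it. Write $u'=(u_2,\dots,u_d)$.

**Lemma 4.** *Let $d\ge2$, and let $R\subset[-1,1]^{d-1}$ be a box. Let $\gamma:R\to\mathbf R$ be continuous, with difference quotients in $u_2$ at least $c_0>0$. Put*

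$$
a_{\gamma,\eta}(u)=I(u'\in R)\big\{I(\gamma(u')-\eta<u_1\le\gamma(u'))-I(\gamma(u')<u_1\le\gamma(u')+\eta)\big\}.
$$

*Then $\Delta(a_{\gamma,\eta})\le2^{d-1}\eta^2/c_0$.*

**Proof.** The section of an upper set $U$ over $u'$ is a half-line whose left endpoint $\psi(u')\in[-\infty,\infty]$ is nonincreasing in $u'$. We have

$$
\Big|\int I_U\,a_{\gamma,\eta}\,du_1\Big|\le\eta\,I(|\gamma(u')-\psi(u')|<\eta).
$$

Fix $u_3,\dots,u_d$. Where it is finite, $\gamma-\psi$ increases in $u_2$ at rate at least $c_0$. The indicator is therefore nonzero on a set of length at most $2\eta/c_0$. Integrate over $u'$. □

We now prepare the construction of NA processes. Let $D=d+1$, let $\mu$ be the uniform probability on $Q=[-1,1]^D$, and write $w=(x,y)\in Q$. For bounded increasing $G$ on $Q$, put

$$
\ell_k(G)=\int Gw_k\,d\mu\ge0,\qquad \ell(G)=\sum_{k=1}^D\ell_k(G).
$$

For $a$ vanishing outside $J_0=[-\frac18,\frac18]^d$, put

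$$
\tilde a(x)=\sum_{v\in\{0,1\}^d}(-1)^{v_1+\dots+v_d}\,a(x-v/2).
$$

The translates have disjoint supports in $[-\frac34,\frac34]^d$, and $\tilde a=a$ on $J_0$. The function $\tilde a(x)y$ integrates to zero over $[-1,1]$ in each single coordinate. Finally, let

$$
q_0(w)=1-\beta\sum_{k<l}w_kw_l,\qquad\beta=\frac1{8D^4}.
$$

**Lemma 5.** *Let $G$ be bounded and increasing on $Q$.*

(i) $\|G-\int G\,d\mu\|_{L^1(\mu)}\le2\ell(G)$.

(ii) $|\int G(x,y)\,\tilde a(x)y\,d\mu|\le2\cdot8^d\Delta(a)\ell(G)$.

(iii) *If $\int e\,d\mu=0$ and $|e|\le\beta/16$, then $q=q_0+e$ is a $\mu$-density with values in $[\frac12,\frac32]$ under which $w_1,\dots,w_D$ are NA.*

**Proof.** (i) Let $w,w^*$ be independent with law $\mu$, and let $w^{(k)}$ be $w$ with its $k$th coordinate replaced by $w_k^*$. By monotonicity,

$$
E|G(w)-G(w^{(k)})|=2E[G(w)\operatorname{sgn}(w_k-w_k^*)]=2\ell_k(G).
$$

Replacing the coordinates one at a time gives $E|G(w)-G(w^*)|\le2\ell(G)$.

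(ii) We may assume $\int G\,d\mu=0$. Fix $y$, and let $G^\pm=G(\pm\frac34,\dots,\pm\frac34,y)$. On $[-\frac34,\frac34]^d$ we have $G(\cdot,y)=G^-+(G^+-G^-)\phi$ with $\phi\in\mathcal M$. Hence

$$
\Big|\int G(x,y)\tilde a(x)\,dx\Big|\le2^d\Delta(a)(G^+-G^-).
$$

Averaging $G(\cdot,y)$ over $[\frac34,1]^d$ and over $[-1,-\frac34]^d$ gives $G^+-G^-\le4^d\int_J|G(x,y)|\,dx$. Integrate over $y$ and apply (i).

(iii) We have $|q-1|\le\beta D^2$. Let $G,H$ be bounded increasing functions of disjoint sets of coordinates, centred under $\mu$. They are independent under $\mu$, and $\int GHq_0\,d\mu=-\beta\ell(G)\ell(H)$. By (i),

$$
\begin{aligned}
\operatorname{Cov}_q(G,H)&=\int GHq_0\,d\mu+\int GHe\,d\mu-\int G(q-1)\,d\mu\int H(q-1)\,d\mu\\
&\le\big(-\beta+\tfrac14\beta+4\beta^2D^4\big)\ell(G)\ell(H)\le0 .
\end{aligned}
$$

Truncation extends this to square integrable $G,H$. □

**The construction.** Take finitely or countably many Borel functions $a_m$ vanishing outside $J_0$, and integers $L_m\ge1$. With $\Delta_m=\Delta(a_m)$, assume

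$$
\sum_m|a_m(x)|\le1\quad\text{for all }x,\qquad\sum_mL_m\Delta_m^2\le1 . \tag{3.3}
$$

Take also $b\in C^s(\mathbf R^d)$ with $b\ge0$, $b(0)=0$ and $b=0$ outside $J_0$. Assume that $b$ and its derivatives up to order $s$ are bounded by $1$.

Let $\rho_m(j)=(1-|j|/L_m)_+$. Let $\xi^m=(\xi_i^m)_i$ be independent centred stationary Gaussian sequences with covariances $\rho_m$. Independently of them, let $Z_i=(Z_{ik})_{k\le D}$ be centred and jointly Gaussian with

$$
\operatorname{Cov}(Z_{ik},Z_{jl})=I(i=j,\,k=l)-\frac1{2D}\sum_m\Delta_m^2\rho_m(i-j). \tag{3.4}
$$

Since $\sum_j\rho_m(j)=L_m$, the subtracted matrix has nonnegative entries and row sums at most $\frac12$. Thus (3.4) is a covariance.

Put $g=\tanh$ and $\chi(z)=\prod_{k\le D}g'(z_k)$. Fix $\varepsilon=\varepsilon(d)>0$ such that

$$
D\varepsilon+2\varepsilon^2\le\beta/16,\qquad8D\varepsilon\le1,\qquad4\cdot8^d\varepsilon\le(2D)^{-1/2}.
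$$

Given all the Gaussian variables, let $W_i=(X_i,Y_i)$ be independent with $\mu$-densities

$$
q_i(w)=q_0(w)+\varepsilon\sum_{k=1}^Dg(Z_{ik})w_k+\varepsilon^2y\Big\{\tilde b(x)+\chi(Z_i)\sum_mg(\xi_i^m)\tilde a_m(x)\Big\}. \tag{3.5}
$$

The variables $\xi^m$ create positive dependence over long stretches of time. The variables $Z_i$ conceal it from increasing functions.

**Lemma 6.** *The process (3.5) belongs to $\mathcal P$, and $\theta=0$.*

**Proof.** Stationarity is clear. The marginal $\mu$-density is $q_0+\varepsilon^2y\tilde b(x)$, so $F(y|0)=(y+1)/2$ on $[-1,1]$, and A1 holds for $M\ge M_0(d)$. Condition A2 follows from conditional independence and $q_i\le\frac32$.

It remains to prove A3. Let $G,H$ be bounded increasing functions of disjoint finite sets of the coordinates $W_{ik}$. Deleting the terms $m>m_0$ from (3.5) changes each $q_i$ by at most $\sum_{m>m_0}\|\tilde a_m\|_{L^1(\mu)}\to0$ in $L^1(\mu)$. We may therefore assume that (3.5) has finitely many terms, while keeping (3.4) unchanged.

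Let $\Gamma$ be the finite vector of Gaussian variables involved, and put $\bar G=E(G|\Gamma)$ and $\bar H=E(H|\Gamma)$. Given $\Gamma$, each $W_i$ is NA by Lemma 5(iii). A union of independent NA families is NA [4]. Hence

$$
\operatorname{Cov}(G,H)\le\operatorname{Cov}(\bar G,\bar H). \tag{3.6}
$$

Integrating (3.5) over one coordinate $w_k$ removes both $g(Z_{ik})w_k$ and the whole $\varepsilon^2$ term. Thus $\bar G$ involves $Z_{ik}$ only if $G$ involves $W_{ik}$, and likewise for $\bar H$. In particular, $\bar G$ and $\bar H$ involve disjoint sets of the variables $Z_{ik}$.

Let $G_i(w)$ be obtained from $G$ by setting $W_i=w$ and integrating out each other $W_j$ against $q_j$. This function is increasing in $w$, and $\bar G=\int G_iq_i\,d\mu$. Put $\Lambda_i\bar G=\sum_k\partial\bar G/\partial Z_{ik}$. We have $g'(z_k)\ge\chi(z)$ and $|\partial_k\chi|\le2\chi$. The function $y\sum_mg(\xi_i^m)\tilde a_m(x)$ is bounded by $1$ and has $\mu$-mean zero. Lemma 5(i) therefore gives

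$$
\Lambda_i\bar G\ge(\varepsilon-4D\varepsilon^2)\chi(Z_i)\ell(G_i)\ge\tfrac12\varepsilon\chi(Z_i)\ell(G_i)\ge0 .
$$

By Lemma 5(ii),

$$
\Big|\frac{\partial\bar G}{\partial\xi_i^m}\Big|\le2\cdot8^d\varepsilon^2\chi(Z_i)\Delta_m\ell(G_i)\le\frac{\Delta_m}{\sqrt{2D}}\,\Lambda_i\bar G . \tag{3.7}
$$

These inequalities hold at every value of $\Gamma$, and also for $\bar H$.

We now use the Gaussian covariance identity [3]. Let $\Sigma$ be the covariance matrix of $\Gamma$, let $\Gamma^*$ be an independent copy, and put $\Gamma_r=r\Gamma+\sqrt{1-r^2}\,\Gamma^*$. For smooth functions with bounded gradients,

$$
\operatorname{Cov}(\bar G(\Gamma),\bar H(\Gamma))=\int_0^1E\langle\nabla\bar G(\Gamma),\Sigma\nabla\bar H(\Gamma_r)\rangle\,dr . \tag{3.8}
$$

The first term of (3.4) contributes nothing, by the disjointness noted above. The inner product thus equals

$$
\sum_m\sum_{i,j}\rho_m(i-j)\Big\{\frac{\partial\bar G}{\partial\xi_i^m}(\Gamma)\frac{\partial\bar H}{\partial\xi_j^m}(\Gamma_r)-\frac{\Delta_m^2}{2D}\Lambda_i\bar G(\Gamma)\,\Lambda_j\bar H(\Gamma_r)\Big\}.
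$$

This is nonpositive by (3.7). Together with (3.6), it proves A3. □

**Lemma 7.** *Consider the process (3.5) and a bandwidth $h\le\frac18$. Put*

$$
\alpha_m=\int K(u)a_m(hu)\,du,\qquad\bar b=\int K(u)b(hu)\,du .
$$

*Suppose that, for some $m$, we have $L_m=n$, $\alpha_m\ge0$ and $\bar b+\alpha_m\ge C(nh^d)^{-1/2}$, with $C$ sufficiently large. Then*

$$
P\{\theta_n(K,h)>c(\bar b+\alpha_m)\}\ge c .
$$

**Proof.** Let $\mathcal G$ be generated by the Gaussian variables, and put $T_l=n^{-1}\sum_{i\le n}\chi(Z_i)g(\xi_i^l)$. We have $\int_{-1}^1\sigma_0(v)\,dv=0$ and $\int_{-1}^1v\sigma_0(v)\,dv=-\frac12$. With A4, this gives

$$
E\{\Psi(0)|\mathcal G\}=-2^{-D-1}\Big\{\frac\varepsilon n\sum_{i=1}^ng(Z_{iD})+\varepsilon^2\bar b+\varepsilon^2\sum_l\alpha_lT_l\Big\}.
$$

By (3.4) and (3.8), the centred variables $g(Z_{iD})$ have nonpositive covariances. Their average therefore has second moment at most $1/n$. Since $q_i\le\frac32$, for $y\ge0$ we also have

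$$
E\{\Psi(y)-\Psi(0)|\mathcal G\}\le y,\qquad\operatorname{Var}\{\Psi(y)|\mathcal G\}\le C/(nh^d).
$$

Consequently

$$
\Psi(y)\le y-2^{-D-1}\varepsilon^2\Big(\bar b+\sum_l\alpha_lT_l\Big)+N_y,\qquad EN_y^2\le\frac C{nh^d}. \tag{3.9}
$$

Since $g'(z)\ge e^{-z^2}$ and $EZ_{ik}^2\le1$, Jensen's inequality gives $E\chi(Z_i)\chi(Z_j)\ge e^{-2D}$. The Hermite expansion of $g$ and the fact that $\rho_m\ge0$ give $Eg(\xi_i^m)g(\xi_j^m)\ge c\rho_m(i-j)$. As $L_m=n$, it follows that $ET_m^2\ge c$.

The variable $T_m$ is symmetric and bounded by $1$, so $P(T_m\ge c)\ge c$. Given $Z$ and $\xi^m$, the sum $\sum_{l\ne m}\alpha_lT_l$ is symmetric. Hence

$$
P\Big(\sum_l\alpha_lT_l\ge c\alpha_m\Big)\ge c .
$$

Take $y$ to be a small constant multiple of $\bar b+\alpha_m$ in (3.9), and apply Chebyshev's inequality to $N_y$. Then $\Psi(y)<0$, and hence $\theta_n>y$, with probability at least $c$. □

## 4. Proofs of the theorems

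We write $h=h_n$ and $\tau=\tau_n$. By A5,

$$
(nh^d)^{-1/2}=h^{d/2}\tau=o(\min\{1,\tau\}). \tag{4.1}
$$

**Proof of Theorem 1.** By A1, A4 and Taylor's formula, uniformly in $y$,

$$
E\Psi(y)=f(0)\{F(y|0)-\tfrac12\}+O(h^s).
$$

Let $\phi$ vanish outside $J$ and have $V(\phi)<\infty$. Decompose $\Psi(y)-E\Psi(y)=\nu_y(K-\phi)+\nu_y(\phi)$. The hypothesis of Lemma 3 holds with $\zeta(y)=\nu_y(\phi)$ and

$$
A=Ch^s+\frac1{nh^d}\sum_{i=1}^n|K-\phi|(X_i/h)+M\|K-\phi\|_{L^1(J)}. \tag{4.2}
$$

Lemmas 2 and 3 give $R_n(K,h)\le C\{h^s+\|K-\phi\|_{L^1(J)}+\tau V(\phi)\}$. Taking the infimum over $\phi$ proves the upper bound.

For the lower bound, let $a$ be a maximizer in Lemma 1 for $t=\tau$. Use the construction with the single function $a_1=a(\cdot/h)$ and $L_1=n$. Then $\Delta_1\le h^d\tau=n^{-1/2}$, so (3.3) holds. Take

$$
b(x)=h^sb_0(x/h),\qquad b_0(u)=c\|u\|^2\prod_k(1-u_k^2)_+^3, \tag{4.3}
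$$

with $c$ small enough that $b$ meets the requirements of the construction. Then $\alpha_1=\omega_K(\tau)$ and $\bar b\ge ch^s$. By (3.2) and (4.1), Lemma 7 applies for large $n$. Together with Lemma 6, it gives the lower bound. □

**Proof of Theorem 2.** (i) The lower bound is (3.2). Lipschitz functions are dense in $L^1(J)$, so (3.1) gives $\omega_K(t)\to0$. If $K=\phi$ a.e., then $\omega_K(t)\le tV(\phi)$.

Suppose conversely that $\liminf_{t\to0}\omega_K(t)/t<\infty$. Then $K$ is the $L^1(J)$ limit of functions $C(\phi_j-\psi_j)$ with $\phi_j,\psi_j\in\mathcal M$. Each $\phi\in\mathcal M$ satisfies $\int_J|\phi(u+\delta e_k)-\phi(u)|\,du\le2^{d-1}|\delta|$. By the Kolmogorov–Riesz theorem, $\phi_j$ and $\psi_j$ converge a.e. on $J$ along a common subsequence. Their pointwise upper limits along it belong to $\mathcal M$. Hence $K$ agrees a.e. with a function of finite $V$.

(ii) If $\Omega$ is order-convex, then $U=\Omega+\mathbf R_+^d$ and $U\setminus\Omega$ are upper sets. Thus $V(I_\Omega)\le2$, and (i) applies.

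For any convex body and $\eta\le1$, the function $\phi=(1-\operatorname{dist}(\cdot,\Omega)/\eta)_+$ satisfies $\|I_\Omega-\phi\|_{L^1(J)}\le C\eta$ and $V(\phi)\le C/\eta$. Taking $\eta=\sqrt t$ gives $\omega_K(t)\le C\sqrt t$.

Now suppose that $\Omega$ is not order-convex. A convex body is the intersection of its supporting half-spaces at the boundary points where the supporting hyperplane is unique [11, Theorem 18.8]. If all the corresponding normals lay in $\mathbf R^d_+\cup(-\mathbf R^d_+)$, these half-spaces would be order-convex, and so would $\Omega$. After relabelling the coordinates, there is therefore such a point $p$ whose outer normal has positive first and negative second coordinate. This point is interior to $J$, since otherwise its normal would be some $\pm e_k$.

Near $p$, the body is $\{u_1\le\gamma(u')\}$, where $\gamma$ is concave, differentiable at $p'$, and $\partial_2\gamma(p')>0$. Supergradients of a concave function are continuous at a point of differentiability [11, Corollary 24.5.1]. So $\gamma$ satisfies the hypothesis of Lemma 4 on a small box $R$ around $p'$.

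For small $\eta$, the function $a_{\gamma,\eta}$ vanishes outside $J$, and $\int Ka_{\gamma,\eta}=\eta|R|/|\Omega|$. Lemmas 1 and 4 give $\omega_K(C\eta^2)\ge c\eta$. Since $\omega_K$ is nondecreasing, $\omega_K(t)\ge c\sqrt t$ on $(0,1]$.

(iii) For $\lambda\ge1$ the kernel is Lipschitz, and (i) applies. Let $\lambda<1$ and $z=(1-\|u\|^2)_+$. The function $\min\{z^\lambda,\eta^{\lambda-1}z\}$ is within $C\eta^{1+\lambda}$ of $z^\lambda$ in $L^1(J)$, and its Lipschitz constant is at most $C\eta^{\lambda-1}$. Taking $\eta=\sqrt t$ gives the upper bound.

For the lower bound, use $a_{\gamma,\eta}$ for the unit ball, as in (ii). The kernel vanishes on the outer layer and is at least $c(\gamma(u')-u_1)^\lambda$ on the inner one. Hence $\omega_K(C\eta^2)\ge c\eta^{1+\lambda}$. □

**Proof of Theorem 3.** Let $B_r$ be the Euclidean ball of radius $r$. Using $K$ with bandwidth $rh$ is the same as using $I_{B_r}/|B_r|$ with bandwidth $h$.

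For the upper bound we may assume that $\eta=\tau^{2/3}\le\frac14$. Put

$$
k_r(u)=\min\{1,(r-\|u\|)_+/\eta\},\qquad\tfrac12\le r\le1 .
$$

Then $\|I_{B_r}-k_r\|_{L^1(J)}\le C\eta$.

Fix $r_0\in(1-\eta,1]$ and consider the radii $r_j=r_0-j\eta\ge\frac12$, $j\ge0$. The gradients of the functions $k_{r_j}$ live on disjoint shells. Hence, for every choice of signs, $\sum_j\pm k_{r_j}$ has supremum norm and Lipschitz constant at most $1/\eta$. Apply (3.1) and Lemma 2, and average over independent uniform signs. This gives

$$
\sum_jE\nu_y(k_{r_j})^2\le C\tau^2/\eta^2 .
$$

Integrating over $r_0$, we obtain $E\nu_y(k_\varrho)^2\le C\tau^2/\eta$ for every $y$, where the expectation now includes $\varrho$. Use Lemma 3 and (4.2) with the kernel $I_{B_\varrho}/|B_\varrho|$ and $\phi=k_\varrho/|B_\varrho|$. The error is at most

$$
C(h^s+\eta+\tau\eta^{-1/2})\le C(h^s+\tau^{2/3}).
$$

For the lower bound, let

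$$
R=\{u':-\tfrac14\le u_2\le-\tfrac18,\ |u_k|\le(8\sqrt d)^{-1}\text{ for }k\ge3\},\qquad\gamma_r(u')=\sqrt{r^2-\|u'\|^2}.
$$

For $u'\in R$ and $r\in[\frac12,1]$ we have

$$
\gamma_r\ge8^{-1/2},\qquad\partial_2\gamma_r\ge\tfrac18,\qquad1\le\partial_r\gamma_r\le\sqrt2 .
$$

Let $\eta=c_1\min\{1,\tau^{2/3}\}$ with $c_1\le\frac18$. For $1\le m\le m_0=\lfloor1/(8\eta)\rfloor$, put

$$
t_m=\tfrac12+2m\eta,\qquad a_m(x)=a_{\gamma_{t_m},\eta}(x/h),\qquad L_m=n .
$$

These functions are nonzero on disjoint subsets of $hJ$. By Lemma 4,

$$
\sum_mL_m\Delta_m^2\le Cm_0\,nh^{2d}\eta^4\le C\eta^3/\tau^2\le1
$$

if $c_1$ is small. Thus (3.3) holds. Take $b$ as in (4.3).

If $|r-t_m|\le\eta/4$, then $|\gamma_r-\gamma_{t_m}|\le\eta/2$ on $R$, and so $\int_{B_r}a_{\gamma_{t_m},\eta}\ge\eta|R|/2$. At the bandwidth $rh$, we therefore have $\alpha_m\ge c\eta$ and $\bar b\ge ch^s$. By (4.1) and Lemma 7, the error at this bandwidth is at least $c(h^s+\eta)$. Such radii $r$ form a set of measure $m_0\eta/2\ge1/32$, and the process does not depend on $r$. This proves the lower bound. □

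**Proof of Corollary 1.** Put $r_n=n^{-s/(2s+2d)}$. Theorem 1 and (3.2) give $R_n\ge c(h^s+\min\{1,\tau\})\ge cr_n$. If $K$ agrees a.e. with a function of finite $V$, the choice $h^s=r_n$ attains this order.

Conversely, suppose $R_n\le Cr_n$. Then $h^s\le Cr_n$, so $\tau\ge cr_n$ and $\omega_K(cr_n)\le Cr_n$. Theorem 2(i) now gives the required representation of $K$.

Finally, the minimum of $h^s+\min\{1,\tau^\alpha\}$ over $h$ has order $n^{-s/(2s/\alpha+2d)}$, and it is attained by a bandwidth satisfying A5. The table follows from Theorems 1–3 with $\alpha=1,\frac23,\frac12$. □

**Proof of Theorem 4.** Enlarging $\gamma_n$ strengthens the claim, so we may assume $\gamma_n\ge h_n^{d/4}$. Put $\omega_n=\omega_K(\gamma_n\tau_n)$. By (3.2) and (4.1), $(nh_n^d)^{-1/2}=o(\omega_n)$.

Choose $n_1<n_2<\cdots$ such that $h_{n_m}$ decreases, $h_{n_1}\le\frac18$, and

$$
\gamma_{n_m}\le2^{-m}/3,\qquad\|K\|_\infty(2h_{n_{m+1}}/h_{n_m})^d\le\omega_{n_m}/2 .
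$$

Let $a^m$ be a maximizer in Lemma 1 for $t=\gamma_{n_m}\tau_{n_m}$. Use the construction with

$$
a_m(x)=a^m(x/h_{n_m})\,I(x\notin h_{n_{m+1}}J),\qquad L_m=n_m,\qquad b=0 .
$$

The functions $a_m$ are nonzero on disjoint sets. The indicator of the complement of a cube is a signed sum of three indicators of upper sets, so $\Delta_m\le3\gamma_{n_m}n_m^{-1/2}$. Hence (3.3) holds.

At the bandwidth $h_{n_m}$ we have $\alpha_m\ge\omega_{n_m}/2$. Lemmas 6 and 7 give a single process in $\mathcal P$ with $\theta=0$ and $P(\theta_{n_m}>c\,\omega_{n_m})\ge c$ for all large $m$.

If $\liminf nh_n^{2d}=0$, run the same argument within a subsequence along which $\tau_n\to\infty$, taking $\gamma_n=1/\tau_n$. Since $\omega_K(1)\ge2^{-d}$, the estimator is not consistent. □
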